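# Spurious Factors of High Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onatski and Wang showed that, for fixed $k$, the $k$-th principal component of $n$ independent unit root series of length $T$ converges to a cosine wave and accounts for the share $6/(k\pi)^2$ of the variation. We let $k$ grow, adding no assumptions and leaving $n/T$ unrestricted. The formula for the shares remains valid uniformly up to any order $o(\min\{n,T\})$. The cosine description remains valid for $k=o(\sqrt n)$, but fails completely for $\sqrt n\ll k\ll\min\{n,T\}$. Our main result identifies what replaces it. The cosine periodogram of each individual component converges to a Cauchy distribution centered at the $k$-th frequency, with an explicit width of order $k^2/n$. Such a spurious factor has the autocorrelations of a damped cycle.

KEY WORDS: Spurious factors, principal components, unit roots, Cauchy law, eigenvector delocalization.

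## 1 Introduction

An analyst who extracts principal components from a panel of integrated series needs to know what the components would look like if there were no factors. For the leading components the answer is known. Formalizing a simulation of Uhlig (2009), Onatski and Wang (2018, Theorem 1) prove that the $k$-th component of a panel of independent difference stationary series approaches the $k$-th cosine wave, and that its share of the variation approaches $6/(k\pi)^2$. The order $k$ is held fixed while the number of series $n$ and their length $T$ diverge.

Related work covers other models and second-order behavior. Onatski and Wang (2021) allow cross-sectional dependence. Zhang et al. (2018) give a central limit theorem for the largest eigenvalues, He and Zhang (2023) develop distribution theory and tests for spurious factor models, and Liu and Wang (2026) treat correlation matrices of nonstationary autoregressions. Antognini and Sohl-Dickstein (2018) find the same cosines in random walks and in the training paths of neural networks.

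Growing orders have been studied by perturbation methods. For i.i.d. observations with polynomially decaying population eigenvalues, the bounds of Jirak and Wahl (2023) reach order $\sqrt n$ up to logarithms, and they show that this range is essentially optimal for spectral projectors. Beyond it, sampling noise exceeds the gaps between eigenvalues. To our knowledge, the shape of a spurious factor of such an order has not been determined.

We determine it for all $\sqrt n\ll k\ll\min\{n,T\}$, under the original assumptions of Onatski and Wang (2018). The squared coefficients of the $k$-th component in the cosine basis form a probability distribution. We prove that it is asymptotically Cauchy, with center $k$ and scale $\pi\rho_nk^2/(4n)$, where $\rho_n$ measures the dispersion of the long-run variances. The statement concerns one eigenvector of one sample, without averaging over either. We also extend the cosine limit to $k=o(\sqrt n)$ and the eigenvalue limits to $k=o(\min\{n,T\})$.

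The following heuristic explains the scale. Near order $k$, adjacent population eigenvalues differ by the fraction $2/k$. On the same relative scale, sampling error couples any two cosines with variance $\rho_n/n$. This resembles Wigner's (1955) model of equally spaced levels under a random perturbation. There, an eigenvector spreads along a Cauchy curve whose scale, counted in levels, is $\pi$ times the variance divided by the squared spacing.

Rigorous versions of Wigner's prediction are available for deformed Wigner matrices; see Benigni (2020) and Cipolloni et al. (2026). For sample covariance matrices, Ledoit and Péché (2011) compute averaged eigenvector overlaps, and the recent preprint [7] studies eigenstate thermalization. Our problem combines several further difficulties. The series have different autocovariances and only four moments. The population spectrum is unbounded, and $n/T$ is arbitrary. Finally, $k^2/n$ may diverge arbitrarily slowly, so the estimates cannot lose even a factor of $\log n$.

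We borrow from Cipolloni et al. (2021) the idea of controlling a single eigenvector by a trace that contains two resolvents. We also use leave-one-out expansions (Bai and Silverstein, 2010), the gradual descent in the spectral parameter familiar from local laws (Erdős et al., 2009), and a log-determinant approximation of the type in Hachem et al. (2007). All the versions that we need are proved below.

Section 2 states the theorem. Section 3 translates it to the time domain, and Section 4 concludes. The proofs are in the Appendix.

## 2 Setting and main results

The data are $n$-dimensional vectors $X_1,\dots,X_T$ satisfying

$$X_t=X_0+\sum_{s=1}^t\varepsilon_s,\qquad \varepsilon_{js}=\sum_{m=0}^\infty\theta_{jm}\xi_{j,s-m}.\tag{1}$$

Let $X=[X_1,\dots,X_T]$, and let $\bar X$ be the $n\times T$ matrix of its row means. Denote the eigenvalues of

$$S=n^{-1}(X-\bar X)'(X-\bar X)$$

by $\lambda_1\ge\lambda_2\ge\dots$, and any corresponding orthonormal eigenvectors by $\hat F_1,\hat F_2,\dots$. The assumptions are those of Onatski and Wang (2018).

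**Assumption A1.** *The $\xi_{jt}$ are independent, with mean zero, variance one, and uniformly bounded fourth moments.*

**Assumption A2.** *$\sup_j\sum_m(1+m)|\theta_{jm}|<\infty$ and $\inf_j|\sum_m\theta_{jm}|>0$.*

Write $s_j(\omega)=|\sum_m\theta_{jm}\exp(\mathrm im\omega)|^2$, so that $s_j(0)$ is the long-run variance of the $j$-th differenced series. Define

$$\gamma_n=\frac1n\sum_{j=1}^ns_j(0),\qquad \nu_j=\frac{s_j(0)}{\gamma_n},\qquad \rho_n=\frac1n\sum_{j=1}^n\nu_j^2.$$

The sequence $\rho_n$ is bounded and at least one. With $\omega_q=\pi q/T$, the vectors $v_q$ with entries

$$v_{qt}=-\sqrt{2/T}\cos[(t-1/2)\omega_q],\qquad q=1,\dots,T-1,\tag{2}$$

form an orthonormal basis of the demeaned series. Let $K_{nT}=\min\{n,T\}$, and let $\mathcal C(x)=\frac12+\frac1\pi\arctan x$ be the Cauchy distribution function.

**Theorem 1** *Suppose that A1 and A2 hold and that $n,T\to\infty$ at arbitrary rates. Let $k=k_{nT}$ be any deterministic sequence of positive integers with $k/K_{nT}\to0$. Then*

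*(i)* $\displaystyle\max_{l\le k}\Big|\frac{(l\pi)^2\lambda_l}{\gamma_nT^2}-1\Big|\xrightarrow{P}0$.

*(ii)* $\displaystyle\max_{l\le k}\Big|\frac{(l\pi)^2\lambda_l}{6\operatorname{tr}S}-1\Big|\xrightarrow{P}0$.

*(iii) If $k^2/n\to0$, then $|\hat F_k'v_k|\xrightarrow{P}1$.*

*(iv) If $k^2/n\to\infty$, then, with $w=\pi\rho_nk^2/(4n)$,*

$$\sup_{x\in\mathbb R}\Big|\sum_{q\le k+xw}(\hat F_k'v_q)^2-\mathcal C(x)\Big|\xrightarrow{P}0.\tag{3}$$

For constant $k$, parts (i)–(iii) reduce to the theorem of Onatski and Wang (2018). The condition $k=o(K_{nT})$ cannot be relaxed to $k=O(K_{nT})$, because $S$ has rank at most $K_{nT}$.

Part (iv) is the main contribution. Since $\mathcal C$ is continuous, it implies $\max_q|\hat F_k'v_q|\xrightarrow{P}0$. Thus the scree plot follows the fixed-order formula far beyond the point where the factors stop being cosines. The factors nevertheless occupy a narrow frequency band, as $w=o(k)$. Regressing $\hat F_k$ on the cosines with $|q-k|\le xw$ gives an $R^2$ that converges to $(2/\pi)\arctan x$.

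The proof works at a spectral resolution of $\tau/\sqrt n$, with $\tau$ a small constant. This is coarse enough for variance bounds to control the resolvent and to locate $\lambda_k$. It is also fine enough for a two-resolvent estimate to control every eigenvector in the window at once.

## 3 Spurious cycles

Extend $\hat F_{kt}$ to all integers $t$ by its cosine expansion, that is, by reflection at the ends of the sample. Define its autocorrelations by

$$\hat a_k(h)=\frac12\sum_{t=1}^T\hat F_{kt}(\hat F_{k,t+h}+\hat F_{k,t-h}).$$

**Corollary 2** *Under the conditions of Theorem 1 (iv), for every fixed $x>0$,*

$$\max_{0\le h\le xT/w}\big|\hat a_k(h)-\exp(-\pi wh/T)\cos(\pi kh/T)\big|\xrightarrow{P}0.$$

Indeed, (2) gives $\hat a_k(h)=\sum_q(\hat F_k'v_q)^2\cos h\omega_q$. By (3), the characteristic function of $(q-k)/w$ under the weights $(\hat F_k'v_q)^2$ converges in probability to $\exp(-|u|)$, uniformly on compact sets. Setting $u=\pi wh/T$ gives the corollary.

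The limit is the autocorrelation function of a stochastic cycle with period $2T/k$. Its envelope has a decay time of $2n/(\pi^2\rho_nk)$ periods. This cyclical pattern appears even when the data are independent random walks.

## 4 Discussion and conclusion

Spurious factors of orders well below $\sqrt n$ are deterministic waves, while those of orders between $\sqrt n$ and $K_{nT}$ behave like damped cycles. The first-order scree plot does not reveal the change. The limiting shape depends on the individual dynamics and innovation distributions only through $\rho_n$.

The proofs of (i) and (iv) allow the filters to vary with $n$ and $T$, subject to the bounds in A2. Since $S$ is invariant under rotations of the cross-section, these parts also cover Gaussian panels with $\varepsilon_t=\Omega^{1/2}\theta(L)\xi_t$, where $\theta$ is a scalar filter satisfying A2 and the spectrum of $\Omega$ is bounded above and away from zero. In that case $n/\rho_n=(\operatorname{tr}\Omega)^2/\operatorname{tr}\Omega^2$.

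We do not treat the more general dependence allowed by Onatski and Wang (2021). Nor do we identify the eigenvector limit in the boundary case $k\asymp\sqrt n$, although (i) and (ii) hold there.

## 5 Appendix

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A prime denotes transposition without conjugation, a bar denotes conjugation, and $\operatorname{Var}Z=E|Z-EZ|^2$. Inequalities are asserted for all sufficiently large $n,T$.

The positive constants $c,C_0,C$ may change from line to line. The first two depend only on the bounds in A1 and A2. So does $C$ until the parameters $\tau$ and $\Lambda$ are introduced, after which it may depend on them.

We often use the Efron–Stein inequality. If $Z$ is a Hilbert space valued function of independent $y_1,\dots,y_n$, and $Z_j$ is any function of these variables other than $y_j$, then $E\|Z-EZ\|^2\le\sum_jE\|Z-Z_j\|^2$.

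### 5.1 A rescaled eigenvalue problem

The indices $q,a,a'$ range over $1,\dots,T-1$. Put $\delta=k/K_{nT}$, $s=n^{-1}\sum_js_j$, and

$$\ell_q=4\sin^2(\omega_q/2),\quad r_q=\ell_q/\ell_k,\quad J_q=(1+r_q)^{-1/2},\quad J=\operatorname{diag}(J_q),\quad \mu_k=s(\omega_k)/\ell_k.$$

By A2, the autocovariances $\Gamma_j$ of $\varepsilon_{jt}$ satisfy $\sum_h(1+|h|)|\Gamma_j(h)|\le C$. Hence the $s_j$ are uniformly bounded and Lipschitz, and $\mu_k=\gamma_nT^2(k\pi)^{-2}(1+O(\delta))$. Moreover,

$$r_q\asymp\frac{q^2}{k^2},\qquad |1-r_q|\asymp\frac{|q^2-k^2|}{k^2},\qquad \operatorname{tr}J^2\le Ck,\qquad \sum_{q>m}J_q^2\le\frac{Ck^2}m,\tag{4}$$

and $1-r_q=(2+o(1))(k-q)/k$ when $q-k=o(k)$.

For a parameter $|e|\le1/2$, define

$$p_a=\Big[\frac{2}{(1+e)s(\omega_k)T}\Big]^{1/2}J(\sin a\omega_q)_q,\qquad y_j=\sum_a\varepsilon_{j,a+1}p_a,$$

$$W=\frac1n\sum_jy_jy_j',\qquad H=H_e=W+J^2-I.$$

Summation by parts gives $\sum_tX_{jt}v_{qt}=(2/(T\ell_q))^{1/2}\sum_a\varepsilon_{j,a+1}\sin a\omega_q$. So, with $\tilde S=(v_q'Sv_{q'})$,

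$$H=(I-J^2)^{1/2}\Big(\frac{\tilde S}{(1+e)\mu_k}-I\Big)(I-J^2)^{1/2}.$$

Let $N(e)$ be the number of positive eigenvalues of $H_e$, and let $\hat e=\lambda_k/\mu_k-1$. Sylvester's law of inertia yields

$$\hat e>e\iff N(e)\ge k.\tag{5}$$

Let $\alpha=(\hat F_k'v_q)_q$. When $\lambda_k>0$, let $\phi$ be the unit vector in the direction of $(I-J^2)^{-1/2}\alpha$. Otherwise, which by (i) has vanishing probability, set $\phi=0$. Then $(1+e)W\phi=(1+\hat e)(I-J^2)\phi$, and therefore

$$\|H_e\phi\|\le2|\hat e-e|,\qquad E\Big[(1+\hat e)\sum_{q>m}\phi_q^2\Big]\le\frac{C_0k^2}m\quad(m\ge k).\tag{6}$$

For the second bound, take $e=0$, let $\Pi$ project on the coordinates $q>m$, and note that

$$\tfrac14(1+\hat e)^2\|\Pi\phi\|^2\le\|\Pi W\phi\|^2\le\phi'W\phi\,\operatorname{tr}\Pi W\le(1+\hat e)\operatorname{tr}\Pi W.$$

Now use (4) and $\Sigma_j:=Ey_jy_j'\le CJ^2$, which holds because $s_j$ is bounded.

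Call $\sum_{a,a'}h_{aa'}p_ap_{a'}'$ a *boundary matrix* if $h$ is symmetric and $\sum|h_{aa'}|\le C$. Its trace norm is $O(\delta)$, since $\|p_a\|^2\le Ck/T$. With $\sigma_j(\omega)=s_j(\omega)/((1+e)s(\omega_k))$, we have

$$\Sigma_j=D_j+\Delta_j,\qquad D_j=\operatorname{diag}(J_q^2\sigma_j(\omega_q)),\tag{7}$$

where $\Delta_j$ is a boundary matrix. Indeed, the matrix with eigenvectors $(\sin a\omega_q)_a$ and eigenvalues $s_j(\omega_q)$ has entries

$$\sum_{m\in\mathbb Z}[\Gamma_j(a-a'+2Tm)-\Gamma_j(a+a'+2Tm)].$$

These differ from $\Gamma_j(a-a')$ by at most $2\sum_h|h||\Gamma_j(h)|$ in total.

The diagonal matrix $D=n^{-1}\sum_jD_j+J^2-I$ thus approximates $EH$. By (4) and the Lipschitz property of $s$,

$$(1+e)(1+r_q)D_{qq}=(1-r_q)(1+O(\delta))-er_q.\tag{8}$$

Finally, $y_j=\sum_{t\in\mathbb Z}\xi_{jt}x_{jt}$, where $x_{jt}=\sum_a\theta_{j,a+1-t}p_a$ and $\theta_{jm}=0$ for $m<0$. For a complex matrix $A$, write $\langle A\rangle=y_j'Ay_j$, with $j$ clear from the context, and $d_j(A)=(x_{jt}'Ax_{jt})_t\in\ell^2$. For deterministic $A$,

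$$\operatorname{Var}\langle A\rangle\le C\|JAJ\|_F^2,\qquad \|d_j(A)\|^2\le C\delta\|AJ\|_F^2,\tag{9}$$

$$P(|\langle A\rangle-\operatorname{tr}\Sigma_jA|>u)\le Cu^{-2}\|d_j(A)\|^2+Cu^{-4}\|JAJ\|_F^4.\tag{10}$$

To see this, regard $\langle A\rangle$ as a quadratic form in the $\xi_{jt}$. Its matrix has Frobenius norm at most $C\|JAJ\|_F$. The diagonal part has variance at most $C\|d_j(A)\|^2$. The off-diagonal part has fourth moment at most $C\|JAJ\|_F^4$, by two applications of Burkholder's inequality $\|\sum Z_t\|_{L^4}^2\le C\sum\|Z_t\|_{L^4}^2$ for martingale differences. The bound on $d_j(A)$ follows from $\|x_{jt}\|^2\le C\delta$ and $\sum_tx_{jt}x_{jt}'=\Sigma_j$.

### 5.2 Proof of Theorem 1

**Parts (i) and (ii).** Independence, (7) and (9) give $E\|H-D\|_F^2\le Ck\delta$. Fix $t\in(0,1/2]$. We have $r_q\ge q^2/k^2$ for $q\le k$, and the reverse inequality for $q\ge k$. So (8) shows that $D_{qq}\le-ct$ when $e=t$ and $q\ge k(1-t/8)$, and that $D_{qq}\ge ct$ when $e=-t$ and $q\le k(1+t/9)$.

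If $|\hat e|>t$, then by (5), for one of these two values of $e$, at least $tk/9$ ordered eigenvalues of $H$ differ from those of $D$ by at least $ct$. The Hoffman–Wielandt and Markov inequalities give

$$P(|\lambda_k/\mu_k-1|>t)\le Ct^{-3}k/K_{nT}.$$

Apply this bound with $k$ replaced by each point of the grid $l_1=1$, $l_{m+1}=\lceil(1+t)l_m\rceil$, stopped on reaching or passing $k$. The probabilities sum to $O(t^{-4}\delta)$. An integer strictly between two neighboring grid points is within a factor $1+t$ of both. Since $\lambda_l$ is monotone in $l$ and $t$ is arbitrary, (i) follows. Part (ii) follows from (i) and Lemma 6 of Onatski and Wang (2018), which states that $\operatorname{tr}S/(\gamma_nT^2)\xrightarrow{P}1/6$ under A1 and A2.

**Four lemmas.** For constant $k$, part (iii) is Theorem 1 (iii) of that paper. Passing to subsequences, it suffices to consider the following two cases, in which we define scales $\kappa$ and $\eta_*$.

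- *Case I:* $k\to\infty$ and $k^2/n\to0$. Set $\kappa=\eta_*=1/k$.
- *Case II:* $k^2/n\to\infty$. Set $\kappa=k/n$ and $\eta_*=n^{-1/2}$.

Fix $\tau\in(0,1)$. From now on,

$$|e|\le\kappa,\qquad \eta\ge\tau\eta_*,\qquad \tilde\eta=\eta+k/n.$$

Thus $k\eta\ge\tau$, $n\eta^2\ge\tau^2$ and $|e|\le\tilde\eta/\tau$. For fixed $\tau$, all estimates are uniform in $e$, $\eta$, the row indices, and deterministic test matrices of bounded norm.

Given numbers $b_j$, put $\sigma=n^{-1}\sum_jb_j\sigma_j$. For a fixed $\Lambda$, consider the conditions

$$\operatorname{Im}b_j\le0,\qquad |b_j-1|\le2\Lambda k/n,\qquad 2\eta-\operatorname{Im}\sigma(\omega_k)\ge\tau\tilde\eta.\tag{11}$$

If $\eta\ge\tau k/n$, the first condition implies the third with strict inequality. For a boundary matrix $\Delta$, define

$$M_0=\Big(\frac1n\sum_jb_jD_j+J^2-I-\mathrm i\eta\Big)^{-1},\qquad M=(M_0^{-1}+\Delta)^{-1}.$$

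Then $M_0=\operatorname{diag}((1+r_q)m_q)$, where

$$m_q=[\sigma(\omega_q)-r_q-\mathrm i\eta(1+r_q)]^{-1}.\tag{12}$$

It is convenient to set $\Sigma_0=D_0=J^2$ and $\sigma_0=\nu_0=1$.

**Lemma 3** *Suppose that (11) holds and $\eta\le1$. Then, for $0\le j\le n$:*

*(a) $|m_q|\le C/(|1-r_q|+\tilde\eta)$, $\|M_0\|+\|M\|\le C/\tilde\eta$, $\|JM_0\|_F^2\le Ck/\tilde\eta$, and*

$$\|M-M_0\|_1=o(k),\qquad |p_a'Mp_{a'}|\le Ck/T,\qquad \|Mp_a\|^2\le Cn/T.$$

*(b) $|\operatorname{tr}\Sigma_jM|\le C_1k$, where $C_1$ does not depend on $\Lambda$.*

*(c) In Case II with $\eta\le2\kappa$, $\operatorname{tr}\Sigma_jM=\mathrm i\pi k\nu_j/2+o(k)$.*

Let $R=(H-\mathrm i\eta)^{-1}$ and $R_j=(H-y_jy_j'/n-\mathrm i\eta)^{-1}$. Let $E_j$ and $\operatorname{Var}_j$ refer to integration over $y_j$ alone. Define

$$\zeta_j=\langle R_j\rangle/n,\qquad \hat\zeta_j=E_j\zeta_j,\qquad \beta_j=(1+\zeta_j)^{-1},\qquad \Phi_j=\|JR_j\|_F^2.$$

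Let $\mathcal B_j=\{|\zeta_j|>1/2\}$ and $\beta_j^\circ=\beta_j1_{\mathcal B_j^c}$. The identity $\operatorname{Im}R=\eta R\bar R$, its analogue for $R_j$, and the Sherman–Morrison formula give

$$R-R_j=-\frac{\beta_j}nR_jy_jy_j'R_j,\qquad y_j'R=\beta_jy_j'R_j,\qquad \|R-R_j\|_1=\frac{|\beta_j|\operatorname{Im}\zeta_j}\eta\le\frac1\eta.\tag{13}$$

Unless stated otherwise, $M_0$ and $M$ are now built from

$$g_j=\frac1nE\operatorname{tr}\Sigma_jR,\qquad b_j=\frac1{1+g_j},\qquad \Delta=\frac1n\sum_jb_j\Delta_j.$$

With $V=n^{-1}\sum_j(y_jy_j'-b_j\Sigma_j)$ and $\mathcal E=E(VR)$, we then have

$$R=M-MVR,\qquad ER=M-M\mathcal E.\tag{14}$$

**Lemma 4** *For a sufficiently large fixed $\Lambda$:*

*(a) $|E\operatorname{tr}\Sigma_jR|\le\Lambda k$ for $0\le j\le n$, and (11) holds.*

*(b) For deterministic $A$ with $\|A\|\le1$,*

$$\|\Phi_j\|_{L^2}+\operatorname{Var}\langle R_jA\rangle\le\frac{Ck}\eta,\qquad E\|R-R_j\|_1^2\le\frac{Ck^2}{n^2\eta^2},$$

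$$E|\zeta_j-g_j|^2+E|\beta_j^\circ-b_j|^2+|E\beta_j^\circ-b_j|\le\frac{Ck}{n^2\eta}.$$

*(c) $\|\mathcal E\|_1\le Ck/(n\eta)$ and $\|ER-M\|_1\le Ck/(n\eta\tilde\eta)=o(k)$. In Case I with $\eta\le1$, also $\|ER-(D-\mathrm i\eta)^{-1}\|_1=o(k)$.*

*(d) For each fixed $t>0$, $P(|\zeta_j|+|\hat\zeta_j|>t)=o(k/n^2)$. Moreover, $E[1_{\mathcal B_j}\|y_j\|^2]=o(k/n)$.*

**Lemma 5** *In both cases $\hat e=o_P(\kappa)$. In Case II, a median $e^*$ of $\hat e$ satisfies $e^*=o(k/n)$ and $\hat e-e^*=o_P(n^{-1/2})$.*

In the next lemma $\sharp\in\{+,-\}$, with the convention $Z^+=Z$ and $Z^-=\bar Z$.

**Lemma 6** *In Case II, let $\eta=\tau/\sqrt n$. Let $A,B$ be deterministic complex matrices of bounded norm, and let $\Psi=n+(E\|RAR\|_F^2)^{1/2}$. There are deterministic numbers*

$$z_j^\sharp(B)=n^{-1}\operatorname{tr}(D_jM_0^\sharp BM_0)+o(1),$$

*not depending on $A$, such that*

$$E\operatorname{tr}\Big[\Big(B-\frac1n\sum_jz_j^\sharp(B)\Sigma_j\Big)RAR^\sharp\Big]=\operatorname{tr}(BM_0AM_0^\sharp)+o(\Psi).$$

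The lemmas are proved in Sections 5.3–5.6. We connect them to the eigenvector through (6), which shows that on the event $|\hat e-e|\le\eta/2$,

$$\phi=Rf,\qquad f=(H-\mathrm i\eta)\phi,\qquad \|f\|^2\le2\eta^2.\tag{15}$$

**Part (iii).** Take $e=0$ and $\eta=\tau/k$. By Lemma 5, (15) holds with probability tending to one. Let $\Pi$ project on the coordinates $q\ne k$ with $q\le k^2/\tau$. Then (15) gives $\|\Pi\phi\|^2\le2\eta\operatorname{Im}\operatorname{tr}\Pi R$. By Lemma 4 (c), (4) and (8), the right-hand side has expectation

$$2\sum_{q\ne k,\ q\le k^2/\tau}\frac{\eta^2}{D_{qq}^2+\eta^2}+o(1)\le C_0\tau+o(1).$$

The coordinates $q>k^2/\tau$ are controlled by (6). As $\tau$ is arbitrary, $\phi_k^2\xrightarrow{P}1$. Since $\alpha$ is proportional to $(I-J^2)^{1/2}\phi$ and $J_k^2=1/2$, also $\alpha_k^2\xrightarrow{P}1$.

**Part (iv).** Take $e=e^*$ and $\eta=\tau/\sqrt n$. Lemmas 3 (c) and 4 (c) give $g_j=(\mathrm i\pi\nu_j/2+o(1))k/n$, so $\sigma(\omega_k)=1-2\mathrm iw/k+o(k/n)$. By (12), uniformly for bounded $u=(q-k)/w$,

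$$m_q=-\frac k{2w}\cdot\frac{1+o(1)}{u+\mathrm i}.$$

Lemma 3 (a) supplies the bound $|m_q|\le Ck/(|q-k|+w)$ and shows that $\sum_{q>2k}(1+r_q)|m_q|^2\le Ck=o(n)$. Since $w\to\infty$, sums over $q$ may therefore be replaced by integrals over $u$. In particular,

$$\|JM_0\|_F^2=(2/\rho_n+o(1))n\le C_0n.\tag{16}$$

Fix $x\in\mathbb R\cup\{\infty\}$, and let $B$ project on the coordinates $q\le\min\{k+xw,n^2\}$. The same computation gives

$$z_j^\sharp(B)=\frac{2\nu_j}{\pi\rho_n}\int_{-\infty}^x\frac{du}{(u+\mathrm i)(u+\mathrm i)^\sharp}+o(1),\qquad z_j^+(\Sigma_l)=\frac{\nu_j\nu_l}{\pi\rho_n}\int_{\mathbb R}\frac{du}{(u+\mathrm i)^2}+o(1).$$

Thus $|z_j^\sharp(B)|\le C_0$, $z_j^-(B)=2\nu_j\mathcal C(x)/\rho_n+o(1)$, and $z_j^+(\Sigma_l)=o(1)$.

Define the complex symmetric matrix $A$ by

$$\bar A=B-\frac1n\sum_jz_j^-(B)\Sigma_j.$$

It has the form $A=B+JA_1J$ with $\|A_1\|\le C_0$. By (4) and (7), $\max_j\|\Sigma_j-\nu_jJ^2\|\to0$. Hence

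$$\|A-B+2\mathcal C(x)J^2\|\to0.\tag{17}$$

Put $Q=\eta^2E\|RAR\|_F^2=E\operatorname{tr}[\bar A(\operatorname{Im}R)A(\operatorname{Im}R)]$. The symmetry of $A$ and $R$ gives

$$2Q=\operatorname{Re}E\operatorname{tr}[\bar A(RA\bar R-RAR)].$$

Apply Lemma 6 with $\sharp=+$ and $\Sigma_l$ in place of $B$. Using (16) and $z_j^+(\Sigma_l)=o(1)$, we obtain

$$\max_l|E\operatorname{tr}\Sigma_lRAR|\le C_0n+o(\Psi).$$

Now apply Lemma 6 to $B$ itself, with both signs. Together with the last display and (16), it yields

$$2Q\le\operatorname{Re}\operatorname{tr}[BM_0A(\bar M_0-M_0)]+C_0n+o(\Psi)\le2\sum_{q\le n^2}(\operatorname{Im}M_{0,qq})^2+C_0n+o(\Psi).$$

The terms with $q\le2k$ sum to at most $C_0n$ by (16). For $q>2k$, (12) gives $|M_{0,qq}|\le C_0$, and so $|\operatorname{Im}M_{0,qq}|\le C_0\eta+CJ_q^2k/n$. These terms contribute at most $C_0n^2\eta^2+o(n)\le C_0n$. Finally, $\Psi=n+\sqrt{nQ}/\tau\le C(n+Q)$, so the term $o(\Psi)$ can be absorbed. We conclude that $Q\le C_0n$, with $C_0$ independent of $\tau$.

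By Lemma 5, (15) holds with probability tending to one. It implies $|\phi'A\phi|\le2\eta^2\|RAR\|_F$, and this bound has second moment $4\eta^2Q\le C_0\tau^2$. In view of (17), and since $\tau$ is arbitrary,

$$\phi'B\phi-2\mathcal C(x)\,\phi'J^2\phi\xrightarrow{P}0.$$

For $x=\infty$, (6) shows that $\phi'B\phi\xrightarrow{P}1$. Hence $\phi'J^2\phi\xrightarrow{P}1/2$. For finite $x$ it follows that $\sum_{q\le k+xw}\phi_q^2\xrightarrow{P}\mathcal C(x)$.

In particular, $\phi$ concentrates on indices $q=k+o(k)$, where $J_q^2\to1/2$. Therefore $\|\alpha-\phi\|\xrightarrow{P}0$, which gives the convergence in (3) at each $x$. Uniformity follows from monotonicity in $x$ and the continuity of $\mathcal C$. □

### 5.3 Proof of Lemma 3

Put $\chi=(\sigma(\omega_k)-\mathrm i\eta)/(1+\mathrm i\eta)$ and $\tilde m_q=1/(\chi-r_q)$. By (11), $|\chi|\to1$, $|\chi-1|\le C\tilde\eta$, and $-\operatorname{Im}\chi\ge\tau\tilde\eta/3$. Hence, by (4),

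$$|\tilde m_q|\le\frac C{|1-r_q|+\tilde\eta},\qquad \sum_q(1+r_q)|\tilde m_q|^2\le\frac{Ck}{\tilde\eta}.\tag{18}$$

Let $\vartheta=2\arcsin(\sqrt\chi\sin(\omega_k/2))$. Then $\chi-r_q=2(\cos\omega_q-\cos\vartheta)/\ell_k$ and $-T\operatorname{Im}\vartheta\ge c\tau k\tilde\eta\ge c\tau^2$. The Poisson kernel identity reads

$$\frac1{\cos\omega-\cos\vartheta}=\frac{\mathrm i}{\sin\vartheta}\sum_{l\in\mathbb Z}\exp(-\mathrm i|l|\vartheta+\mathrm il\omega).$$

Multiply it by $\cos h\omega$, sum over $\omega=\pi q/T$ with $-T<q\le T$, and remove the terms $q=0,T$. For every integer $h$, this gives

$$\sum_{q=1}^{T-1}\tilde m_q\cos h\omega_q=\frac{\mathrm iT\ell_k}{2\sin\vartheta}\sum_{l\equiv h\ (\mathrm{mod}\ 2T)}\exp(-\mathrm i|l|\vartheta)+O(1).\tag{19}$$

The prefactor is $(1+o(1))\mathrm i\pi k/(2\sqrt\chi)$. So (19) is $O(k)$ uniformly in $h$, with a constant free of $\Lambda$. Under the conditions of (c), $\chi\to1$ and $k\tilde\eta\to\infty$, and (19) equals $\mathrm i\pi k/2+o(k)$ for each fixed $h$.

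To pass from $\tilde m_q$ to $m_q$, define

$$\psi(\omega)=\frac{\ell_k}{2(1+\mathrm i\eta)}\cdot\frac{\sigma(\omega)-\sigma(\omega_k)}{\cos\omega-\cos\omega_k}.$$

For $h\ge1$,

$$\frac{\cos h\omega-\cos h\omega_k}{\cos\omega-\cos\omega_k}=\sum_{|l|<h}\frac{\sin((h-|l|)\omega_k)}{\sin\omega_k}\cos l\omega.$$

Since $\sum|h||\Gamma_j(h)|\le C$, the absolute cosine coefficients of $\psi$ sum to $O(\ell_k/\sin\omega_k)=O(\delta)$. By a geometric series, the same holds for $(1+\psi)^{-1}-1$. Further,

$$(1+\mathrm i\eta)m_q=\frac1{(\chi-r_q)(1+\psi(\omega_q))+(1-\chi)\psi(\omega_q)}=\frac{\tilde m_q}{1+\psi(\omega_q)}+O(\delta\tilde\eta|\tilde m_q|^2).$$

Hence (18) holds for $m_q$. Also, (19) holds for $(1+\mathrm i\eta)m_q$ with an additional error $O(\delta k)$, uniformly in $h$.

Now $\operatorname{tr}D_jM_0=\sum_q\sigma_j(\omega_q)m_q$, the cosine coefficients of the $\sigma_j$ are uniformly summable, and $\sigma_j(0)=\nu_j+o(1)$. This proves (b) and (c) for $\operatorname{tr}D_jM_0$. Writing a product of sines as a difference of cosines gives $|p_a'M_0p_{a'}|\le Ck/T$. From (18) we get $\|M_0\|\le C/\tilde\eta$ and $\|M_0p_a\|^2\le Ck/(T\tilde\eta)$.

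Because $k/T\to0$, the Neumann series for $M$ converges and has the form $M=M_0+M_0\tilde\Delta M_0$, with $\tilde\Delta$ a boundary matrix. Thus $\|M-M_0\|_1\le C\delta/\tilde\eta=o(k)$, and the rest of (a) follows. In particular $\operatorname{tr}\Delta_jM=O(\delta)$, so $\operatorname{tr}\Sigma_jM=\operatorname{tr}D_jM_0+o(k)$. □

### 5.4 Proof of Lemma 4

Let $\Xi=\max_lE\|d_l(R)\|^2$, and consider the inequalities

$$\max_{0\le j\le n}|E\operatorname{tr}\Sigma_jR|\le\Lambda k,\qquad \Xi\le k,\qquad 2\eta-\operatorname{Im}\sigma(\omega_k)\ge\tau\tilde\eta.\tag{20}$$

They imply (11), since $\operatorname{Im}g_j\ge0$. For $\eta\ge1$ we have $\|R\|,\|M\|\le1/\eta$, and $\Xi\le C\delta k$ by (9). So we can fix $\Lambda>C_1$ such that (20) is strict for all $\eta\ge1$.

Assume that (20) holds on $[\eta,\infty)$. We derive (b)–(d) at $\eta$ and show that (20) is strict there, once $n,T$ exceed a threshold independent of $\eta$ and $e$. The lemma then follows by continuity in $\eta$.

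Let $\eta_0=C_2/\sqrt n$, with $C_2$ a large constant chosen below. For $\eta<\eta_0$ and real $\Sigma\ge0$,

$$|\operatorname{tr}\Sigma R(\eta)|\le(\eta_0/\eta)|\operatorname{tr}\Sigma R(\eta_0)|.\tag{21}$$

Indeed, $\|R(\eta)x\|\le(\eta_0/\eta)\|R(\eta_0)x\|$. For real $x$, the resolvent identity then gives $|x'(R(\eta)-R(\eta_0))x|\le(\eta_0/\eta-1)\operatorname{Im}x'R(\eta_0)x$. The same comparisons hold for $R_j$, and $\eta_0/\eta\le C_2/\tau$.

*Step 1: traces.* Let $Z=\operatorname{tr}AR$ with $\|A\|\le1$. By (13), $Z-\operatorname{tr}AR_j=-\beta_jU$, where $U=\langle R_jAR_j\rangle/n$ and $|\beta_jU|\le1/\eta$. For any $U$, with $\hat U=E_jU$ and $\hat\beta_j=(1+\hat\zeta_j)^{-1}$,

$$\beta_jU-\hat\beta_j\hat U=\hat\beta_j[U-\hat U-\beta_jU(\zeta_j-\hat\zeta_j)]=\beta_j[U-\hat U-\hat\beta_j\hat U(\zeta_j-\hat\zeta_j)].\tag{22}$$

The first equality and (9) give

$$\operatorname{Var}_jZ\le C\eta^{-2}\big(n^{-2}\Phi_j+1\{|\hat\zeta_j|>1/2\}\big).\tag{23}$$

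Let $u=\sup_{\|A\|\le1}\|Z-EZ\|_{L^4}$, which is finite. Since $\Phi_j=\eta^{-1}\operatorname{Im}\operatorname{tr}J^2R_j$, (13) and (20) imply, for fixed $t>0$,

$$\|\Phi_j\|_{L^2}\le(\Lambda k+u+1/\eta)/\eta,\qquad P(|\hat\zeta_j|>t)\le C_tu^4/n^4.$$

Therefore

$$v:=\sup_{\|A\|\le1}\sum_j\|\operatorname{Var}_jZ\|_{L^2}\le\frac C{n\eta^2}\Big(\frac k\eta+u^2\Big).$$

The Doob martingale of $Z$ has increments bounded by $2/\eta$, and its predictable quadratic variation has $L^2$ norm at most $v$. The Burkholder–Rosenthal inequality (Burkholder, 1973) bounds the fourth moment of a martingale by a constant times the second moment of this variation plus the summed fourth moments of the increments. Thus $u^4\le C(v^2+v/\eta^2)$, and $u^2\le C(v+\eta^{-2})$.

If $C_2$ is large and $\eta\ge\eta_0$, we conclude that $u^2\le Ck/\eta$. Hence

$$\|\Phi_j\|_{L^2}\le\frac{Ck}\eta,\qquad P(|\hat\zeta_j|>t)\le\frac{C_tk^2}{n^4\eta^2}=o(k/n^2),\qquad \operatorname{Var}Z\le\frac{Ck}\eta.\tag{24}$$

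For $\eta<\eta_0$, the first two bounds follow by comparison with $\eta_0$. The third then follows from (23) and Efron–Stein. Together with (9) and (13), this proves the bounds on $\operatorname{Var}\langle R_jA\rangle$ and $E|\zeta_j-g_j|^2$.

*Step 2: small denominators.* Write $P_j=P(\mathcal B_j)$. By (9), (13) and (24),

$$E\|R-R_j\|_1^2\le\frac{Ck^2}{n^2\eta^2}+\frac{P_j}{\eta^2},\qquad E\|d_l(R_j)\|^2\le2\Xi+o(k)+CnP_j.$$

Apply (10) conditionally on $R_j$ and use (24). This gives $P(|\zeta_j|>t)\le C_tn^{-2}(\Xi+o(k)+nP_j)$. Taking $t=1/2$ first allows us to absorb the last term. Thus

$$P(|\zeta_j|>t)\le C_tn^{-2}(\Xi+o(k)),\qquad E[1_{\mathcal B_j}\|y_j\|^2]\le C\big(kP_j+\sqrt{kP_j}\big).\tag{25}$$

The second bound holds because $\|y_j\|^2$ has mean and variance $O(k)$. By (20), $P_j\le Ck/n^2$, which gives the stated bound on $E\|R-R_j\|_1^2$. It follows that $|E\zeta_j-g_j|\le Ck/(n^2\eta)$.

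Since $g_j\to0$, both on and off $\mathcal B_j$ we have

$$|\beta_j^\circ-b_j|\le C|\zeta_j-g_j|,\qquad |\beta_j^\circ-b_j+b_j^2(\zeta_j-g_j)|\le C|\zeta_j-g_j|^2.$$

This completes (b).

*Step 3: the mean.* For $\|A\|\le1$, (13) shows that $\operatorname{tr}\mathcal EA$ is the average over $j$ of

$$E[1_{\mathcal B_j}\langle RA\rangle]+E[(\beta_j^\circ-E\beta_j^\circ)\langle R_jA\rangle]+b_jE\operatorname{tr}\Sigma_j(R_j-R)A+(E\beta_j^\circ-b_j)E\langle R_jA\rangle.$$

The first three terms are $O(k/(n\eta))$ by (25) and (b). By (13), (14) and $\|M\|\le Cn/k$,

$$|E\langle R_jA\rangle|\le Cn+C(n/k)\|\mathcal E\|_1.$$

Taking the supremum over $A$ gives $\|\mathcal E\|_1\le C(k+\|\mathcal E\|_1)/(n\eta)$. Since $n\eta\to\infty$ and $n\eta\tilde\eta=n\eta^2+k\eta\to\infty$, the first two claims of (c) follow.

In Case I, Lemma 3 also applies with all $b_j=1$. Hence

$$\|M_0-(D-\mathrm i\eta)^{-1}\|_1\le C(k/n)\|JM_0\|_F\|J(D-\mathrm i\eta)^{-1}\|_F\le Ck^3/n=o(k),$$

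which completes (c).

*Step 4: strict inequalities.* Let $\eta\le1$. The first inequality in (20) is strict by (c) and Lemma 3 (b). The third needs checking only if $\eta<\tau k/n$, which forces Case II. Then (c) and Lemma 3 (c) give $-\operatorname{Im}\sigma(\omega_k)=(\pi\rho_n/2+o(1))k/n>k/n$.

It remains to show that $\Xi=o(k)$. The numbers $\sum_a|\theta_{l,a+1-t}|$ are bounded, and their sum over $t$ is $O(T)$. So Lemma 3 (a) gives

$$\|d_l(M)\|^2\le\frac{Ck^2}T,\qquad \|d_l(M\mathcal E)\|^2\le C\sup_t\|Mx_{lt}\|^2\,\|\mathcal E\|_F^2\le\frac{Ck^2}T.$$

By (14), $\|Ed_l(R)\|^2=o(k)$.

Off $\mathcal B_j$, we have $|x'(R-R_j)x|\le2|x'R_jy_j|^2/n$. For real $x$, (9) gives

$$E_j|x'R_jy_j|^4\le C_0\|R_jx\|^4\le C_0\eta^{-2}|x'R_jx|^2.$$

On $\mathcal B_j$, (9) and (13) give $\|d_l(R-R_j)\|^2\le C\delta/\eta^2$. Efron–Stein in $\ell^2$ and Step 2 now yield

$$\Xi\le o(k)+\frac{C_0}{n\eta^2}(\Xi+o(k))+\frac{C\delta k}{n\eta^2}.$$

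Choose $C_2^2\ge2C_0$. Then $\Xi=o(k)$ for $\eta\ge\eta_0$, and (21) extends this to $\eta<\eta_0$. Finally, (24) and (25) give (d). □

### 5.5 Proof of Lemma 5

For $\eta\le\kappa$, define the smoothed step function

$$\varphi(x)=\int_{-1}^x\frac{6\eta^3\,du}{\pi(u^2+\eta^2)(u^2+4\eta^2)}.$$

The integrand is a probability density on $\mathbb R$, equal to $\pi^{-1}\operatorname{Im}[2(u-\mathrm i\eta)^{-1}-(u-2\mathrm i\eta)^{-1}]$. Put $\mathcal L(\eta)=\operatorname{tr}\log(H-\mathrm i\eta)$, with the principal branch. Up to a constant not depending on $H$,

$$\operatorname{tr}\varphi(H)=\pi^{-1}\operatorname{Im}[2\mathcal L(\eta)-\mathcal L(2\eta)].$$

*Step 1: smoothing and fluctuations.* Considering $x\le-1/2$ and $x>-1/2$ separately, we find that for $x\ge-1$,

$$|\varphi(x)-1\{x>0\}|\le C_0(x+1)\eta^2[(x^2+\eta^2)^{-1}+1].\tag{26}$$

Removing $y_j$ changes $\operatorname{Im}\mathcal L$ by $\arg(1+\zeta_j)$, which is within $C|\zeta_j-g_j|$ of $\arg(1+g_j)$. By Efron–Stein and Lemma 4 (b), $\operatorname{Var}\operatorname{tr}\varphi(H)\le Ck/(n\eta)=o(k^2\eta^2)$.

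Let $\tilde N(e)=E\operatorname{tr}\varphi(H_e)$. Since $H+I=W+J^2\ge0$, (26) gives

$$E|N(e)-\tilde N(e)|\le C_0\eta\operatorname{Im}E\operatorname{tr}(W+J^2)R+o(k\eta).\tag{27}$$

Here $E\operatorname{tr}WR=\sum_jb_jg_j+\operatorname{tr}\mathcal E=\sum_jg_j+o(k)$. In Case II, both $E\operatorname{tr}WR$ and $E\operatorname{tr}J^2R$ therefore equal $\mathrm i\pi k/2+o(k)$, at $\eta$ and at $2\eta$. As $\partial_eH=-W/(1+e)$, we obtain in that case

$$E|N(e)-\tilde N(e)|\le C_0k\eta,\qquad \partial_e\tilde N(e)=-\tfrac k2(1+o(1)).\tag{28}$$

*Step 2: the mean count.* We claim that, for $\eta=\tau\kappa$,

$$\tilde N(e)=\operatorname{tr}\varphi(D)+o(k\kappa).\tag{29}$$

As a function of $\eta\ge\tau\kappa$, define

$$\Upsilon=E\mathcal L-\operatorname{tr}\log M^{-1}+\sum_j(\log b_j-b_j+1).$$

The matrix logarithm is well defined because $\operatorname{Im}M^{-1}\le-\eta I$. Also $\Upsilon\to0$ as $\eta\to\infty$. Using $1/b_j-1=g_j$, we get

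$$\partial_\eta\Upsilon=-\mathrm i\operatorname{tr}(ER-M)+\frac1n\sum_j(\partial_\eta b_j)\operatorname{tr}\Sigma_j(ER-M).$$

Lemma 4 (a) gives $|\partial_\eta b_j|\le CE\|JR\|_F^2/n\le Ck/(n\eta)\le C$. So $|\partial_\eta\Upsilon|\le Ck/(n\eta^2)$ by Lemma 4 (c). Integrating, $|\Upsilon|\le Ck/(n\kappa)=o(k\kappa)$.

For $\eta\in\{\tau\kappa,2\tau\kappa\}$ and $0\le u\le1$, let $M^{(u)}=[(1-u)(D-\mathrm i\eta)+uM^{-1}]^{-1}$. Lemma 3 applies to each $M^{(u)}$, because $\eta\ge\tau k/n$. Differentiating in $u$ gives

$$\operatorname{tr}\log M^{-1}-\operatorname{tr}\log(D-\mathrm i\eta)=\int_0^1\frac1n\sum_j(b_j-1)\operatorname{tr}\Sigma_jM^{(u)}\,du+O(\delta).$$

Also $\sum_j(\log b_j-b_j+1)=-\frac12\sum_jg_j^2+O(k^3/n^2)$.

In Case I both expressions are $o(1)$. In Case II, each of $g_j$, $1-b_j$ and $n^{-1}\operatorname{tr}\Sigma_jM^{(u)}$ equals $(\mathrm i\pi\nu_j/2+o(1))k/n$. The leading terms of both expressions are therefore real, and their imaginary parts are $o(k^2/n)$. This proves (29).

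*Step 3: coarse location.* Fix $t\in(0,1]$, and take $e=\pm t\kappa$ and $\eta=\tau\kappa$. The right-hand side of (8) equals $(1-r_q)(1+o(1))-e$. Let $N_D$ be the number of positive entries of $D$, and let

$$\Theta=\sum_q\frac{J_q^2\eta^2}{D_{qq}^2+\eta^2}.$$

For $q>2k$ we have $|D_{qq}|\ge c$. The other entries behave as follows.

- In Case I, $|D_{qq}|\ge c(t+|q-k|)/k$, so $\Theta\le C_0\tau^2/t^2$. Moreover, $N_D=k-1$ for $e>0$ and $N_D=k$ for $e<0$.
- In Case II, $|D_{qq}|+\eta\ge c(|1-r_q-e|+\eta)$, so $\Theta\le C_0k\eta$. Moreover, $N_D=k-ke/2+o(k\kappa)$.

By (26), $|N_D-\operatorname{tr}\varphi(D)|\le C_0\Theta+o(k\kappa)$. In Case I, Lemma 4 (c) bounds (27) by $C_0\Theta+o(1)$. In Case II we use (28). Together with (29), in both cases,

$$E|N(e)-N_D|\le(C_0\tau/t^2+o(1))k\kappa.$$

The left-hand side does not depend on $\tau$, so it is $o(k\kappa)$. Hence $N(t\kappa)<k\le N(-t\kappa)$ with probability tending to one. By (5), $\hat e=o_P(\kappa)$, and so $e^*=o(\kappa)$.

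*Step 4: fine location.* In Case II take $\eta=\tau/\sqrt n$. By (5), $P(N(e^*)<k)\ge1/2$, and $P(N(e)\ge k)\ge1/2$ for every $e<e^*$. The first bound in (28) and the continuity of $\tilde N$ give $|\tilde N(e^*)-k|\le C_0k\eta$. Using (28) again, for fixed $t>0$,

$$E\Big|N\Big(e^*\pm\frac t{\sqrt n}\Big)-k\pm\frac{tk}{2\sqrt n}\Big|\le(C_0\tau+o(1))\frac k{\sqrt n}.$$

By (5) and Markov's inequality, $\limsup P(|\hat e-e^*|>t/\sqrt n)\le C_0\tau/t$. Let $\tau\to0$. □

### 5.6 Proof of Lemma 6

Put $L=k/\sqrt n$. Then $L\to\infty$, $L=o(\sqrt n)$, $k/\eta\le CnL$ and $\|M\|\le Cn/k=C\sqrt n/L$. Let $G=RAR^\sharp$ and $G_j=R_jAR_j^\sharp$. Since $\bar R$ is $R$ times a unitary matrix, $\|G\|_F=\|RAR\|_F$.

*Step 1: removing one series.* By (13),

$$G-G_j=-\frac{\beta_j}nR_jy_jy_j'G_j-\frac{\beta_j^\sharp}nG_jy_jy_j'R_j^\sharp+(R-R_j)A(R-R_j)^\sharp.\tag{30}$$

Each term has trace norm at most $C\eta^{-2}\le Cn$. Hence $E\|G_j\|_F^2\le C\Psi^2$. Applying Cauchy–Schwarz off $\mathcal B_j$, and Lemma 4 (b) and (d), we get

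$$E\|G-G_j\|_1\le C\big(\sqrt{L/n}\,\Psi+L^2+nP(\mathcal B_j)\big)=o(k\Psi/n).\tag{31}$$

*Step 2: a variance bound.* We claim that, for deterministic $Y$ with $\|Y\|\le1$,

$$\operatorname{Var}\langle G_jY\rangle=o(L\Psi^2).\tag{32}$$

By (30),

$$\operatorname{tr}Y(G-G_j)=-\beta_jU_1-\beta_j^\sharp U_2+(\beta_jU_3)(\beta_j^\sharp U_4),\tag{33}$$

where $nU_1=\langle G_jYR_j\rangle$, $nU_2=\langle R_j^\sharp YG_j\rangle$, $nU_3=\langle G_j\rangle$ and $nU_4=\langle R_j^\sharp YR_j\rangle$. Since $\|R_jy_j\|^2/n=\operatorname{Im}\zeta_j/\eta$,

$$|U_1|+|U_2|\le Cn\operatorname{Im}\zeta_j,\qquad |U_3|+|U_4|\le C\sqrt n\operatorname{Im}\zeta_j.$$

The same bounds hold for $\hat U_m=E_jU_m$, with $\hat\zeta_j$ in place of $\zeta_j$. By (9) and Lemma 4 (b), $E|U_m-\hat U_m|^2$ is at most $C\Psi^2/n$ for $m=1,2$ and at most $CL$ for $m=3,4$. Also $E|\zeta_j-\hat\zeta_j|^2\le CL/n$.

Fix $t\in(0,1/2)$. Compare (33) with the same expression with hats on all its factors, multiplied by $1\{|\hat\zeta_j|\le t\}$. This comparison variable does not depend on $y_j$.

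On the event $|\zeta_j|+|\hat\zeta_j|\le t$, the second equality in (22) bounds the difference by

$$C\sum_{m=1,2}|U_m-\hat U_m|+Ct\sqrt n\sum_{m=3,4}|U_m-\hat U_m|+Ctn|\zeta_j-\hat\zeta_j|.$$

The complementary event has probability $o(k/n^2)$, and there the difference is at most $Cn$. Efron–Stein gives

$$\operatorname{Var}\operatorname{tr}YG\le C\Psi^2+(Ct^2+o(1))n^2L,$$

with $C$ independent of $t$. As $t$ is arbitrary, this variance is $o(L\Psi^2)$. Finally, (9) and Step 1 give

$$\operatorname{Var}\langle G_jY\rangle\le C\Psi^2+2\operatorname{Var}\operatorname{tr}(Y\Sigma_jG)+Cn^2,$$

which proves (32).

*Step 3: the identity.* Now set $Y=BM$, so that $\|Y\|\le Cn/k$. By (14),

$$E\operatorname{tr}BG=E\operatorname{tr}(BMAR^\sharp)-\frac1n\sum_jE[\langle GY\rangle-b_j\operatorname{tr}\Sigma_jGY].\tag{34}$$

The matrices $M$, $ER$ and $ER_j$ are all within $o(k)$ of $M_0$ in trace norm. So the first term on the right is $\operatorname{tr}(BM_0AM_0^\sharp)+o(n)$.

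By Lemma 4 (d),

$$E[1_{\mathcal B_j}|\langle GY\rangle|]\le Cn(n/k)E[1_{\mathcal B_j}\|y_j\|^2]=o(n).$$

On the complement, (13) gives

$$1_{\mathcal B_j^c}\langle GY\rangle=\beta_j^\circ\langle G_jY\rangle-Z_j\langle G_j\rangle,\qquad Z_j=\beta_j^\circ(\beta_j^\circ)^\sharp\langle R_j^\sharp Y\rangle/n.\tag{35}$$

For the first term in (35), split $E[\beta_j^\circ\langle G_jY\rangle-b_j\operatorname{tr}\Sigma_jGY]$ as

$$E[(\beta_j^\circ-E\beta_j^\circ)\langle G_jY\rangle]+(E\beta_j^\circ-b_j)E\operatorname{tr}\Sigma_jG_jY+b_jE\operatorname{tr}\Sigma_j(G_j-G)Y.$$

By Lemma 4 (b), (31), (32) and $\|\Sigma_j\|_F\le C\sqrt k$, these three terms are bounded by constant multiples of

$$\sqrt{\frac Ln}\cdot\frac{\sqrt n}L\cdot o(\sqrt L\,\Psi),\qquad \frac Ln\cdot\frac{\sqrt n}L\cdot\sqrt k\,\Psi,\qquad \frac nk\cdot o\Big(\frac{k\Psi}n\Big).$$

Each is $o(\Psi)$.

For the second term in (35), Lemma 4 (b) shows that $\langle R_j^\sharp Y\rangle/n$ has variance at most $C/L$. By the trace norm approximations above and $\|\Delta_j\|_1\|M_0\|^2=o(n)$, its mean is $n^{-1}\operatorname{tr}(D_jM_0^\sharp BM_0)+o(1)$. This mean is bounded, by Lemma 3 (a).

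We have $|\beta_j^\circ|\le2$, $b_j\to1$ and $E|\beta_j^\circ-b_j|^2\le CL/n\le C/L$. It follows that $\operatorname{Var}Z_j\le C/L$, and that $z_j^\sharp(B):=EZ_j$ has the form stated in the lemma. It does not involve $A$. By (31), (32) and Cauchy–Schwarz,

$$E[Z_j\langle G_j\rangle]=z_j^\sharp(B)\,E\operatorname{tr}\Sigma_jG+o(\Psi).$$

Substituting these estimates into (34) proves the lemma. □
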